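# Sharp Limits of Job-shop Scheduling for Intersection Collision Avoidance with Double-Integrator Vehicles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahn and Del Vecchio verify safety at an intersection through a job-shop problem in which a vehicle's release times and deadlines depend on its preceding entry time. They state that this test is exact for general order-preserving dynamics. We show that for double integrators it accepts unsafe states, including states that remain unsafe after the acceleration range is enlarged by any prescribed factor. We then determine how far the test can be improved by scheduling both entries and exits and letting each depend on the preceding $k\ge2$ events. No finite $k$ is exact. For double integrators with positive speed limits, all accepted states become safe when the acceleration ranges are enlarged by the factor $1+\rho$ and the conflict areas are shrunk by a normalized margin $\gamma$ if and only if $\rho+\gamma\ge\mu_k$. Here $\mu_2=1$, $\mu_3=1/2$, $\mu_4=8\sqrt2-11$, and $\mu_k\sim\pi^2/k^2$. The same numbers give the sharp $(k+1)$-point version of Favard's interpolation theorem for second derivatives.

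## 1. Introduction

About a quarter of the road deaths in the United States in 2012 happened at or near an intersection [1]. A supervisor can prevent such collisions by overriding the drivers just before a collision becomes unavoidable. To do so, it must solve the *verification problem* of deciding whether a collision-free future still exists. Scheduling formulations are attractive for this task because they replace input signals by finitely many crossing times.

In this paper, we determine exactly what is lost when a vehicle with inertia is described by local constraints on its crossing times. A constraint on $k+1$ consecutive times only partly determines the speed, so neighboring constraints may be satisfied by incompatible trajectories. For double integrators, the worst case of this effect is measured by a single number $\mu_k$. It can be paid for by extra acceleration, by a position margin, or by any mixture of the two (Theorem 1). No smaller payment suffices, whatever the speed and acceleration limits are (Theorem 2).

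For a single conflict area, Colombo and Del Vecchio [3] proved that verification is equivalent to scheduling. Ahn and Del Vecchio [1] introduced a job-shop problem for multiple areas and solved it for first-order vehicles by mixed-integer linear programming. Their Theorem 1 asserts the equivalence for general order-preserving dynamics, and they propose second-order dynamics as the next step. The equivalence is restated for second-order vehicles in [2, Theorem 1], where the job-shop problem is bounded by two mixed-integer linear programs. We show that the equivalence is false in this generality, with an unbounded error (Theorem 3). The first-order results of [1] are unaffected, and we make no claim about the approximate supervisor of [2].

The closest mathematical result concerns interpolation. Favard [4] proved that if every three consecutive data points on the line have an interpolant with $|F''|\le1$, then all the points have one with $|F''|\le2$. The constant 2 is sharp; see de Boor [5] and Shvartsman [6]. This is our case $k=2$ without speed limits or position margins. Alternating data, which we use for the lower bound, are the classical extremal example in that literature. Extremal speed profiles between two points are also a known tool, used recently for monotone interpolation in [8]. Fefferman and Klartag [7] showed that for $C^2$ functions in the plane, testing more points does not bring the constant down to 1. On the line we obtain the exact constant for every number of points (Corollary 3). To our knowledge, it was known only for three.

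Section 2 gives the model, and Section 3 states the problems. Section 4 proves the matching bounds and their consequences. Section 5 presents a four-vehicle counterexample and numerical values, and Section 6 concludes.

## 2. System Definition

Each vehicle $j$ follows a fixed path from a given initial position and speed. Its *trajectories* are the functions $y_j$ with this initial state and with Lipschitz speed such that

$$\ddot y_j\in[-b_j,a_j]\ \text{ a.e.},\qquad \dot y_j\in[v_{j,\min},v_{j,\max}]. \tag{1}$$

Here $a_j,b_j>0$ and $0<v_{j,\min}<v_{j,\max}$. This is the double integrator with speed saturation. It is order-preserving, meaning that a larger input gives a larger state, and its position depends continuously on the input, as required in [1]. Let $\sigma_j=(a_j+b_j)/2$.

If the path of vehicle $j$ crosses conflict area $i$, the area occupies an interval $(\alpha_{ij},\beta_{ij})$ of that path. A *collision* occurs when two vehicles are inside the same area at the same time. An *instance* consists of the vehicles, their initial states, and these intervals.

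We omit $j$ when discussing one vehicle. Let $z_1<\dots<z_N$ be the distinct endpoints $\alpha_{ij},\beta_{ij}$ ahead of the vehicle, and let $z_0=y(0)$. Passing $z_l$ is called *event* $l$. Given a time $t_l$ for this event, a trajectory *meets* the event if $y(t_l)=z_l$. Set

$$h=\max_{2\le l\le N}\frac{z_l-z_{l-1}}{v_{\min}}\quad\text{if }N\ge3,\qquad h=0\quad\text{if }N\le2 .$$

For $N\ge3$, $h$ bounds the time between consecutive events. It does not involve the length of the approach road. Vehicles with $N\le2$ will need no margin.

## 3. Problem Statement

**Problem 1 (Verification).** Determine whether the instance is *safe*, that is, whether collision-free trajectories exist.

The next problem is that of [1]. We need it only when the areas on each path are disjoint and ahead of the vehicle. Given entry times $T_{ij}$, the release time $R_{ij}$ and the deadline $D_{ij}$ are the earliest and latest times of reaching $\alpha_{ij}$, over trajectories that enter the preceding area, if any, on schedule. The process time $P_{ij}$ is the earliest time of reaching $\beta_{ij}$, over trajectories that enter area $i$ and the following area, if any, on schedule.

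**Problem 2 (Job-shop scheduling [1]).** Determine whether there are entry times with $R_{ij}\le T_{ij}\le D_{ij}$ such that $T_{ij}\le T_{ij'}$ implies $P_{ij}\le T_{ij'}$ whenever distinct vehicles $j,j'$ share area $i$.

The proof of [1, Lemma 1] chooses a new input for each successive area. That input need only respect the preceding entry time. For first-order vehicles the inputs can be concatenated, but under (1) their speeds may disagree. The natural remedy is to schedule the exits as well and to remember more events.

**Problem 3 (Job-shop scheduling with memory $k$).** Determine whether times can be assigned to all events so that the following hold.

- **A.** For each vehicle and each $l\le N$, some trajectory meets all the events $\max(1,l-k),\dots,l$.
- **B.** If distinct vehicles $j,j'$ share area $i$, then $Q_{ij}\le T_{ij'}$ or $Q_{ij'}\le T_{ij}$. Here $T_{ij}$ and $Q_{ij}$ are the times assigned to $\alpha_{ij}$ and $\beta_{ij}$, taken to be 0 for an endpoint already reached.

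Since the trajectories form a convex set, Constraint A says that each event lies between its release time and deadline given the preceding $k$ events. It is the strongest constraint on these times that admits every trajectory of the vehicle. For first-order vehicles, the case $k=1$ is essentially the mixed-integer linear program of [1].

A problem *accepts* an instance if its answer is yes. Problem 3 accepts every safe instance, as the actual crossing times show. We measure the failure of the converse as follows.

**Definition 1.** Let $\rho,\gamma\ge0$. An instance is *$(\rho,\gamma)$-safe* if it is safe after each acceleration range is enlarged to $[-b_j-\rho\sigma_j,\ a_j+\rho\sigma_j]$ and each conflict interval is shrunk to $(\alpha_{ij}+\delta_j,\ \beta_{ij}-\delta_j)$, where

$$\delta_j=\gamma\sigma_jh_j^2/8 .$$

Thus each acceleration range is stretched about its midpoint by the factor $1+\rho$. The speed limits are unchanged.

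**Problem 4 (Price of memory $k$).** Find all $(\rho,\gamma)$ such that every instance accepted by Problem 3 is $(\rho,\gamma)$-safe.

## 4. Problem Solution

We define $\mu_k$ in Section 4.1. Sections 4.2 and 4.3 show that for $k\ge2$ the answer to Problem 4 is $\rho+\gamma\ge\mu_k$. Section 4.4 derives three consequences. Unless stated otherwise, $k\ge2$.

### 4.1 The constant $\mu_k$

**Lemma 1.** There are unique $\kappa\in[0,1/2)$ and $s_1,\dots,s_k\in[0,1]$ such that

$$s_1=0,\qquad s_k=1,\qquad s_r^2+(1-s_{r+1})^2=\kappa\quad(1\le r<k). \tag{2}$$

The $s_r$ increase strictly, and $s_{k+1-r}=1-s_r$. The number $\mu_k:=1-2\kappa$ satisfies

$$\frac{\pi^2}{(k+3)^2}\le\mu_k\le\tan^2\frac{\pi}{k+1}.$$

*Proof.* For $\kappa\in[0,1/2]$, put $s_1=0$ and $s_{r+1}=1-\sqrt{\max(\kappa-s_r^2,0)}$. By induction, each $s_r$ is continuous and nonincreasing in $\kappa$, and is at most $1/2$ when $\kappa=1/2$. Hence $\kappa-s_{k-1}^2$ is strictly increasing, nonpositive at 0, and positive at $1/2$. It therefore has a unique zero. At this zero no earlier $\kappa-s_r^2$ is negative, since that would force $s_{k-1}=1$. This gives (2), and every solution of (2) arises in this way. Replacing $s_r$ by $1-s_{k+1-r}$ preserves (2), so uniqueness gives the symmetry.

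With $x_r=2s_r-1$, equation (2) becomes

$$\Delta_r:=x_{r+1}-x_r=\mu_k+\tfrac12(x_r^2+x_{r+1}^2)>0 .$$

Let $\omega=\sqrt{\mu_k}$ and $\psi_r=\arctan(x_{r+1}/\omega)-\arctan(x_r/\omega)$. Then

$$\sum_{r=1}^{k-1}\psi_r=\pi-2\arctan\omega,\qquad \cot\psi_r=\frac{\mu_k+x_rx_{r+1}}{\omega\Delta_r}=\frac{1-\Delta_r/2}{\omega}.$$

Thus $\psi_r\ge\arctan\omega$, which gives the upper bound.

For $k\ge3$, the largest steps are $\Delta_1=\Delta_{k-1}$, and the steps sum to 2. Hence every $\Delta_r\le1$, and $\psi_r\le\tan\psi_r\le\omega(1+\Delta_r)$. Summing gives $\pi\le(k+3)\omega$. For $k=2$, the lower bound holds because $\mu_2=1$. ∎

**Example 1.** For $k=2,3,4,5$, the sequences $(s_r)$ are

$$(0,1),\qquad(0,\tfrac12,1),\qquad(0,\sqrt2-1,2-\sqrt2,1),\qquad(0,\tfrac38,\tfrac12,\tfrac58,1).$$

The corresponding values of $\mu_k$ are $1$, $1/2$, $8\sqrt2-11$, and $7/32$.

The $s_r$ will be switching times in the lower bound. In the upper bound they supply averaging weights.

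**Lemma 2.** There are weights $\theta_0,\dots,\theta_k$ with sum 1, with $\theta_0=\theta_k=0$ and the others positive, such that for all $p,q>0$,

$$\sum_{r=1}^k\frac{(\theta_{r-1}-\theta_r)^2}{p\theta_{r-1}+q\theta_r}\le\mu_k\,\frac{p+q}{pq}. \tag{3}$$

*Proof.* The relations $s_r=\theta_{r-1}/(\theta_{r-1}+\theta_r)$, $1\le r\le k$, determine weights with sum 1 and the stated signs. The symmetry of the $s_r$ gives $\theta_{k-r}=\theta_r$. Collecting the coefficient of each weight and using (2), we get

$$\sum_{r=1}^k\frac{\theta_{r-1}\theta_r}{\theta_{r-1}+\theta_r}=\sum_{r=1}^k\big[\theta_{r-1}(1-s_r)^2+\theta_rs_r^2\big]=\kappa .$$

Therefore $\sum_r(\theta_{r-1}-\theta_r)^2/(\theta_{r-1}+\theta_r)=2-4\kappa=2\mu_k$.

For $x,x'\ge0$, not both zero, we have $(px+qx')(qx+px')\ge pq(x+x')^2$. It follows that

$$\frac12\left(\frac1{px+qx'}+\frac1{qx+px'}\right)\le\frac{p+q}{2pq\,(x+x')}.$$

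Averaging the terms $r$ and $k+1-r$ in (3) and applying this inequality proves the lemma. ∎

### 4.2 Solution of Problem 4: upper bound

Assume $\rho+\gamma\ge\mu_k$. Fix a vehicle with $N\ge3$ and times satisfying Constraint A. Necessarily $0=:t_0<t_1<\dots<t_N$. Write

$$I_l=[t_{l-1},t_l],\qquad L_l=z_l-z_{l-1},\qquad a'=a+\rho\sigma,\qquad b'=b+\rho\sigma .$$

For $l\ge2$ we have $|I_l|\le h$.

We first assign one speed to each event. For each integer $w$, choose a trajectory meeting all events with indices in $[w,w+k]$, and let $g_w$ be its speed. Define

$$\bar v_l=\sum_{r=0}^k\theta_r\,g_{l-r}(t_l),\qquad 0\le l\le N.$$

These speeds lie within the limits, and $\bar v_0$ is the initial speed. For $1\le r\le k$, the function $g_{l-r}$ has integral $L_l$ over $I_l$. Since $\theta_0=\theta_k=0$,

$$\bar v_{l-1}=\sum_{r=1}^k\theta_{r-1}\,g_{l-r}(t_{l-1}),\qquad \bar v_l=\sum_{r=1}^k\theta_r\,g_{l-r}(t_l). \tag{4}$$

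For each of these $k$ functions $g$, both $g(t_l)-L_l/|I_l|$ and $L_l/|I_l|-g(t_{l-1})$ lie in $[-b|I_l|/2,\ a|I_l|/2]$. Averaging by (4) and adding gives

$$-b|I_l|\le\bar v_l-\bar v_{l-1}\le a|I_l|. \tag{5}$$

For $0\le m<n\le N$, define the slowest and fastest profiles on $[t_m,t_n]$ by

$$G^-_{mn}(t)=\max\{v_{\min},\ \bar v_m-b'(t-t_m),\ \bar v_n-a'(t_n-t)\},$$

$$G^+_{mn}(t)=\min\{v_{\max},\ \bar v_m+a'(t-t_m),\ \bar v_n+b'(t_n-t)\}.$$

By (5), both take the values $\bar v_m$ and $\bar v_n$ at the ends. Both respect the speed limits and have slopes in $[-b',a']$.

**Lemma 3.** The inequality $\int_{I_l}G^-_{mn}\le L_l$ holds for all $m<l\le n$ with at most one exception, where it fails by at most $2\delta$. There is no exception if $m=0$. The same statements hold for the inequality $\int_{I_l}G^+_{mn}\ge L_l$.

*Proof.* By (5), on $I_l$ the falling and rising lines in $G^-_{mn}$ are bounded above by

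$$\bar v_{l-1}-b'(t-t_{l-1})\qquad\text{and}\qquad\bar v_l-a'(t_l-t), \tag{6}$$

respectively. By (4), some $g_{l-r}$ with $1\le r\le k$ is at least $\bar v_{l-1}$ at $t_{l-1}$. On $I_l$ it dominates both $v_{\min}$ and the falling line. Likewise, some $g_{l-r}$ dominates both $v_{\min}$ and the rising line. The inequality therefore holds unless $G^-_{mn}$ follows each of the two lines for a positive time within $I_l$. This can happen only if the lines cross in the interior of $I_l$, hence for at most one $l$. If $m=0$, every $g_w$ dominates the falling line, so there is no exception.

Consider an exceptional interval, so that $l\ge2$. The profile follows the falling line for an initial time $p>0$, follows the rising line for a final time $q>0$, and equals $v_{\min}$ in between. Here $p+q\le|I_l|\le h$. Set

$$X=\bar v_{l-1}-v_{\min},\qquad Y=\bar v_l-v_{\min},\qquad \tilde L=L_l-v_{\min}|I_l|.$$

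By (6),

$$\int_{I_l}(G^-_{mn}-v_{\min})\le pX+qY-\tfrac12b'p^2-\tfrac12a'q^2. \tag{7}$$

For $1\le r\le k$, define

$$\nu_r=\frac{p\theta_{r-1}+q\theta_r}{p+q},\qquad p_r=\frac{p\theta_{r-1}}{\nu_r},\qquad q_r=\frac{q\theta_r}{\nu_r}.$$

The $\nu_r$ form a probability distribution under which $p_r$ and $q_r$ have means $p$ and $q$. Since $p_r+q_r=p+q$, they have a common variance $V$. By (3),

$$V=\sum_r\nu_r(p_r-p)^2=\frac{p^2q^2}{p+q}\sum_r\frac{(\theta_{r-1}-\theta_r)^2}{p\theta_{r-1}+q\theta_r}\le\mu_k\,pq .$$

Integrate the nonnegative function $g_{l-r}-v_{\min}$ over the first $p_r$ and the last $q_r$ time units of $I_l$. These do not overlap, so

$$\tilde L\ge p_r\big(g_{l-r}(t_{l-1})-v_{\min}\big)+q_r\big(g_{l-r}(t_l)-v_{\min}\big)-\tfrac12bp_r^2-\tfrac12aq_r^2 .$$

Averaging with the weights $\nu_r$ and using (4) gives

$$\tilde L\ge pX+qY-\tfrac12bp^2-\tfrac12aq^2-\sigma V.$$

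Subtracting this from (7), we obtain

$$\int_{I_l}G^-_{mn}-L_l\le\sigma V-\tfrac12\rho\sigma(p^2+q^2)\le\sigma(\mu_k-\rho)pq\le\frac{\gamma\sigma h^2}{4}=2\delta .$$

This argument used only $|I_l|\le h$, and not the sign of the speeds. Negating all speeds and distances exchanges $a$ with $b$ and the lower speed limit with the upper one. This proves the statements for $G^+_{mn}$. ∎

The next lemma shows that these errors need not accumulate along the path.

**Lemma 4.** There is a trajectory with accelerations in $[-b',a']$ such that $|y(t_l)-z_l|\le\delta$ for all $l$.

*Proof.* The vectors $e=(y(t_l)-z_l)_{l=1}^N$ of trajectories with accelerations in $[-b',a']$ form a convex set. It is compact by the Arzelà–Ascoli theorem. Suppose it misses $[-\delta,\delta]^N$. By strict separation, there is $\lambda\in\mathbb R^N$ such that every such trajectory satisfies

$$\sum_l\lambda_le_l<-\delta\sum_l|\lambda_l|. \tag{8}$$

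Put $c_l=\lambda_l+\dots+\lambda_N$ and $c_{N+1}=0$. Then

$$\sum_l\lambda_le_l=\sum_lc_l\Big(\int_{I_l}\dot y-L_l\Big).$$

Divide $1,\dots,N$ into maximal runs on which $c_l<0$ or $c_l\ge0$. On a run $m+1,\dots,n$, use the speed $G^-_{mn}$ in the first case and $G^+_{mn}$ in the second. The pieces join continuously and start at the initial speed, so they define an admissible trajectory. By Lemma 3,

$$\sum_l\lambda_le_l\ge-2\delta\sum_{l\in J}|c_l|,$$

where $J$ contains at most one index from each run and none from the first.

The piecewise linear interpolant of $c_1,\dots,c_{N+1}$ vanishes between any two consecutive runs and at its right end. Its total variation, which equals $\sum_l|\lambda_l|$, is thus at least $2\sum_{l\in J}|c_l|$. This contradicts (8). ∎

**Theorem 1.** For dynamics (1), $k\ge2$, and $\rho+\gamma\ge\mu_k$, every instance accepted by Problem 3 is $(\rho,\gamma)$-safe.

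*Proof.* Apply Lemma 4 to each vehicle with $N\ge3$. For the other vehicles, Constraint A gives a trajectory meeting all events. Positions increase strictly, so vehicle $j$ can be inside $(\alpha_{ij}+\delta_j,\beta_{ij}-\delta_j)$ only during $[T_{ij},Q_{ij})$. By Constraint B, these time intervals are disjoint for vehicles sharing an area. ∎

When $\gamma=0$, the safe input is explicit. On each $I_l$, take the convex combination of $G^-_{l-1,l}$ and $G^+_{l-1,l}$ whose integral is $L_l$.

### 4.3 Solution of Problem 4: lower bound

We first give a pattern that can be followed for $k+1$ events but not indefinitely. We then use crossing traffic to force a vehicle to follow it. Bounds on second derivatives refer to functions with Lipschitz first derivative and hold almost everywhere. Let

$$A=\frac{1+\mu_k}{8}=\frac{1-\kappa}{4}.$$

**Lemma 5.**

(a) There is a function $\Phi$ on $[0,k]$ with $|\Phi''|\le1$, with $\Phi(r)=(-1)^rA$ for $r=0,\dots,k$, and with $|\Phi'(r)|\le1/4$ for $r=1,\dots,k-1$.

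(b) If $N\ge3$, $|F''|\le C$, and $(-1)^lF(l)\ge B$ for $l=1,\dots,N$, then $8B(N-2)\le C(N-1)$.

*Proof.* (a) On $[r-1,r]$, let $(-1)^{r-1}\Phi$ start with value $A$ and slope $\kappa/2-(1-s_r)^2$. Let its second derivative be $-1$ for time $s_r$ and $+1$ afterwards. Its increment is $\kappa/2-1/2=-2A$, and its final slope is $\kappa/2-s_r^2$. By (2), this slope is the negative of $\kappa/2-(1-s_{r+1})^2$, so $\Phi'$ is continuous. For $r<k$ we have $0\le s_r^2\le\kappa$, which gives $|\Phi'(r)|\le\kappa/2\le1/4$.

(b) Let $\varphi$ be piecewise linear with $\varphi(1)=\varphi(N)=0$ and $\varphi(l)=(-1)^{l+1}$ for $1<l<N$. Then

$$4B(N-2)\le\sum_{l=2}^{N-1}(-1)^{l+1}\big(F(l-1)-2F(l)+F(l+1)\big)=\int_1^N\varphi F''\le\frac{C(N-1)}2 .\qquad∎$$

**Construction.** Fix any parameters in (1), common to all vehicles, and numbers $\rho\ge0$ and $\gamma'>\gamma\ge0$. Choose $v_0\in(v_{\min},v_{\max})$ with $\gamma(v_0/v_{\min})^2<\gamma'$, and let $\bar u=(a-b)/2$.

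A *pattern* consists of numbers $1<\tau_1<\dots<\tau_N$ and $\xi_1,\dots,\xi_N$, with $N\ge4$ even. Let $H=\max_{l\ge2}(\tau_l-\tau_{l-1})$. For small $\eta>0$, set

$$t_l=\eta\tau_l,\qquad z_l=v_0t_l+\tfrac12\bar ut_l^2+\sigma\eta^2\xi_l .$$

There are $N/2$ areas, and all vehicles start at position 0 of their paths.

- The *main vehicle* starts at speed $v_0$ and crosses area $i$ on $(z_{2i-1},z_{2i})$.
- The *leader* of area $i$ starts at speed $v_{\max}$ and crosses only that area, on $\big(v_{\max}(t_{2i-1}-\eta),\ v_{\max}t_{2i-1}\big)$.
- The *follower* of area $i$ starts at speed $v_{\min}$ and crosses only that area, on $\big(v_{\min}t_{2i},\ v_{\min}(t_{2i}+\eta)\big)$.

The *nominal schedule* gives the main vehicle the times $t_l$ and the other vehicles their constant-speed crossing times. It satisfies Constraint B.

For a function $F$ with $F(0)=F'(0)=0$, put

$$y_F(t)=v_0t+\tfrac12\bar ut^2+\sigma\eta^2F(t/\eta).$$

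If $|F''|\le1$ and $\eta$ is small, then $y_F$ satisfies (1) on $[0,t_N]$, and we continue it at constant speed. It meets event $l$ exactly when $F(\tau_l)=\xi_l$.

**Lemma 6.** For sufficiently small $\eta$, if this instance is $(\rho,\gamma)$-safe, then there is $F$ with $|F''|\le1+\rho$ and

$$(-1)^l\big(F(\tau_l)-\xi_l\big)\ge-\gamma'H^2/8\qquad(1\le l\le N).$$

*Proof.* The leaders and followers have margin 0. The main vehicle has $h=v_0H\eta/v_{\min}+O(\eta^2)$. For small $\eta$, its margin therefore satisfies $\delta\le\sigma\eta^2\gamma'H^2/8$.

All events occur within time $O(\eta)$. During this time, every vehicle stays within $O(\eta^2)$ of its constant-speed motion. Hence every entry and exit time for the shrunk intervals is within $O(\eta^2)$ of its nominal value, uniformly over inputs. The nominal entries to an area are separated by positive multiples of $\eta$. For small $\eta$, the order of entry is thus leader, main vehicle, follower.

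By the speed limits, the leader cannot exit before $t_{2i-1}$, and the follower cannot enter after $t_{2i}$. A collision-free trajectory $y$ of the main vehicle must therefore satisfy

$$y(t_{2i-1})\le z_{2i-1}+\delta,\qquad y(t_{2i})\ge z_{2i}-\delta .$$

Write $y=y_F$ on $[0,t_N]$. The enlarged acceleration range corresponds exactly to $|F''|\le1+\rho$, and the claim follows. ∎

**Theorem 2.** Let $k\ge2$ and $\rho+\gamma<\mu_k$. For every choice of the parameters in (1), some instance with identical vehicles is accepted by Problem 3 and is not $(\rho,\gamma)$-safe. In this instance, any two paths share at most one area, and three paths cross each area.

*Proof.* Choose $\gamma'>\gamma$ with $\rho+\gamma'<\mu_k$. Then choose an even $N\ge k+2$ such that

$$(1+\mu_k-\gamma')(N-2)>(1+\rho)(N-1). \tag{9}$$

A double integrator with input in $[-1,1]$ and no speed limits can be steered from rest to any state, and it can wait at rest beforehand. Let $K\ge1$ be a time sufficient to reach either of the states $\pm(\Phi(0),\Phi'(0))$. Use the pattern $\tau_l=K+l$, $\xi_l=(-1)^lA$, for which $H=1$.

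For $1\le w\le N-k$, the function $(-1)^w\Phi(\tau-\tau_w)$ matches the pattern at the events $w,\dots,w+k$. By the choice of $K$, it extends back to a function $F$ with $F(0)=F'(0)=0$ and $|F''|\le1$. Hence the nominal schedule satisfies Constraint A, and the instance is accepted for small $\eta$.

If the instance were $(\rho,\gamma)$-safe, Lemma 6 would give, after translation by $K$, a function as in Lemma 5(b) with $B=A-\gamma'/8$ and $C=1+\rho$. This contradicts (9). ∎

Theorems 1 and 2 solve Problem 4 for $k\ge2$. For the original formulation, no finite price suffices.

**Theorem 3.** For all $\rho,\gamma\ge0$ and every choice of the parameters in (1), some instance with five identical vehicles and two areas is accepted by Problem 2, and by Problem 3 with $k=1$, but is not $(\rho,\gamma)$-safe. For $\gamma=0$, this remains true if $R_{ij}$, $D_{ij}$, and $P_{ij}$ are conditioned on all the other entry times of vehicle $j$ as well.

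*Proof.* Take $\xi=(0,0,0,M)$ with $M=3+\rho+\gamma$, and take $\tau_l=K+l$. The function $F=0$ matches events 1, 2, and 3. For large $K$, there is a second function with $|F''|\le1$ that vanishes on $[0,2]$, reaches value 0 and slope $M$ at $\tau_3$, and then continues linearly. It matches events 3 and 4.

The first function shows that the nominal entry times lie between their release times and deadlines, and that the first process time is at most $t_2$. The second shows that the second process time is at most $t_4$. Together they also give Constraint A for $k=1$. Thus both problems accept. For the last assertion, change $\tau_1$ to 2, so that both functions match both entry times.

In either case we may choose $\gamma'>\gamma$ with $\gamma'H^2=\gamma+1$. If the instance were $(\rho,\gamma)$-safe for small $\eta$, Lemma 6 would give

$$1+\rho\ge F(\tau_2)-2F(\tau_3)+F(\tau_4)\ge M-\frac{\gamma+1}{2},$$

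which is false. ∎

### 4.4 Consequences

A supervisor must not accept an unsafe state. It can use Problem 3 if it holds part of the acceleration range in reserve.

**Corollary 1.** Let $k\ge2$ and $c\ge1$. Consider vehicles (1) whose acceleration ranges still contain 0 in the interior after contraction about their midpoints by the factor $c$. Problem 3, solved with the contracted ranges, accepts only instances that are safe with the true ranges if and only if $c\ge1+\mu_k$.

*Proof.* Apply Theorems 1 and 2 to the contracted vehicles with $\rho=c-1$ and $\gamma=0$. ∎

The failure of exactness extends to nonlinear models such as those in [2].

**Corollary 2.** Consider well-posed order-preserving dynamics $\ddot y=f(y,\dot y,u)$, with measurable inputs in a compact interval $U$ and a positive lower speed limit. Suppose that for some $v_0$ strictly inside the speed limits, $f$ is continuous near $\{(0,v_0)\}\times U$ and $f(0,v_0,\cdot)$ is not constant. Then Problem 2 accepts some unsafe instance, and so does Problem 3 for each $k\ge1$.

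*Proof.* Write $f(0,v_0,U)=[\bar u-\sigma,\bar u+\sigma]$ and fix a small $\varepsilon>0$. For small $\eta$, on $[0,t_N]$ every trajectory from $(0,v_0)$ is some $y_F$ with $|F''|\le1+\varepsilon$. Conversely, every $y_F$ with $|F''|\le1-\varepsilon$ is a trajectory: at each time, use the least input giving the required acceleration.

In the construction, replace $\xi$ by $(1-\varepsilon)\xi$ and start all vehicles at $(0,v_0)$. Give each leader the interval it covers during $(t_{2i-1}-\eta,t_{2i-1})$ under the maximum input. Give each follower the interval it covers during $(t_{2i},t_{2i}+\eta)$ under the minimum input. The functions used in Theorems 2 and 3, multiplied by $1-\varepsilon$, show acceptance.

The proof of Lemma 6 applies with margin 0, with order preservation in place of the speed limits. After division by $1-\varepsilon$, safety would give a function with $|F''|\le(1+\varepsilon)/(1-\varepsilon)$ and $(-1)^l(F(\tau_l)-\xi_l)\ge0$. For small $\varepsilon$, the proofs of Theorems 2 and 3 exclude such a function. ∎

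Finally, we obtain the sharp extension of Favard's theorem.

**Corollary 3.** Let $k\ge2$, and let real data be given on a finite set $E\subset\mathbb R$ with $|E|\ge k+1$. If every $k+1$ consecutive points have an interpolant with $|F''|\le1$, then $E$ has an interpolant with $|F''|\le1+\mu_k$. No smaller constant works, even if the hypothesis is imposed on all subsets of $k+1$ points.

*Proof.* Translate $E$ far to the right, and extend each local interpolant back to rest at time 0, keeping $|F''|\le1$. Add a common linear function so that all these functions have positive slope on $[0,\max E]$. Choose speed limits that enclose all the slopes. Lemma 4 with $a=b=1$, $\rho=\mu_k$, and $\gamma=0$ gives the interpolant, from which we subtract the linear function.

For sharpness, assign the value $(-1)^lA$ to $l=1,\dots,N$. By Lemma 5(b), any interpolant has $\|F''\|_\infty\ge(1+\mu_k)(N-2)/(N-1)$. It remains to interpolate an arbitrary subset $l_0<\dots<l_k$ with $|F''|\le1$.

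Prescribe the slope $(-1)^{l_r-r}\Phi'(r)$ at $l_r$, except that an extreme point adjacent to a gap longer than 1 receives slope 0. On a gap $[l_{r-1},l_r]$ of length 1, use the matching translate of $\pm\Phi|_{[r-1,r]}$. On a gap of length $d\ge2$, use the cubic Hermite interpolant. Its end slopes have modulus at most $1/4$, so its second derivative is bounded by

$$\frac{6|D|}{d^2}+\frac{3}{2d},$$

where $D$ is the increment of the data. If $d=2$, then $D=0$ and the bound is $3/4$. If $d\ge3$, then $|D|\le2A\le1/2$ and the bound is at most $5/6$. ∎

## 5. Numerical Results

The constructions above use short time scales. The following instance shows that Problem 2 also fails at ordinary road dimensions, with only two vehicles per area. All its numbers are exact and in SI units.

Four vehicles start at position 0 with speed 20. Their accelerations lie in $[-3,3]$ and their speeds in $[5,30]$. Vehicle 1 crosses three roads, and vehicle $i+1$ drives on the $i$-th road. Every area is 5 m long.

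| Area $i$ | Interval of vehicle 1 | Interval of vehicle $i+1$ |
|---|---|---|
| 1 | (5.125, 10.125) | (9.625, 14.625) |
| 2 | (20, 25) | (16.5, 21.5) |
| 3 | (25.875, 30.875) | (26.625, 31.625) |

*Problem 2 accepts this instance.* Let $y_A$ use acceleration $1$ until $t=0.5$ and $-3$ afterwards. Let $y_B$ use $-1$ until $t=0.5$ and $3$ afterwards. Then

$$y_A(0.5)=10.125,\qquad y_A(1)=y_B(1)=20,\qquad y_B(1.5)=30.875 .$$

Take the first two entry times of vehicle 1 from $y_A$ and the last two from $y_B$. These agree at $T_{21}=1$. The release times and deadlines are respected, $P_{11}\le0.5$, and $P_{31}\le1.5$. Under full braking, vehicles 2 and 4 enter at times $0.5$ and $1.5$. Under full acceleration, vehicle 3 exits at time 1. All constraints hold. The schedule conceals a jump in speed from 19 to 21 at $t=1$.

*The instance is unsafe.* Every vehicle satisfies $|y(t)-20t|\le1.5t^2$. If $y_1(0.5)<10.125$, then vehicles 1 and 2 collide just after $t=0.5$. If $y_1(1)>20$, then vehicles 1 and 3 collide just before $t=1$. Otherwise,

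$$y_1(1.5)\le2y_1(1)-y_1(0.5)+0.75\le30.625,$$

so vehicle 4 enters area 3 before vehicle 1 leaves it. Also, $y_1(t)+1.5t^2$ is convex, vanishes at 0, and is at least $10.5$ at $t=0.5$. Hence $y_1(1.4)\ge26.46$, while $y_4(1.4)\le30.94$. Vehicle 1 thus enters area 3 before vehicle 4 leaves it, and they collide.

The next table shows the effect of memory. Its third column is the fraction $1/(1+\mu_k)$ of the acceleration range that Corollary 1 allows. Its fourth column is the margin in Theorem 1 for $\rho=0$, $\sigma=3$ m/s², and $h=1$ s. Both columns are rounded.

| $k$ | $\mu_k$ | Usable range | Margin $\delta$ |
|---|---|---|---|
| 2 | $1$ | 50% | 38 cm |
| 3 | $1/2$ | 67% | 19 cm |
| 4 | $8\sqrt2-11$ | 76% | 12 cm |
| 5 | $7/32$ | 82% | 8 cm |

## 6. Conclusions

The job-shop equivalence of [1] does not extend from first-order to second-order vehicles, and no finite memory of entry and exit times restores it. For double integrators with memory $k\ge2$, the exact price is $\rho+\gamma=\mu_k$. The upper bound is independent of the number of vehicles and the length of their routes. By Lemma 1, the least memory that achieves $\rho+\gamma\le\varepsilon$ is $\pi/\sqrt\varepsilon+O(1)$.

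These results concern local constraints on crossing times. They do not limit formulations that also carry the speed at each event as a variable, and they do not address the cost of solving Problem 3. The sharp constants for jerk-limited vehicles remain open.
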